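\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{prop}{Proposition}[section]
\newtheorem{lemma}[prop]{Lemma}
\newtheorem{theorem}[prop]{Theorem}
\newtheorem{corollary}[prop]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[prop]{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Y}{\mathbf{Y}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Cov}{\operatorname{Cov}}

\title{Quartic variation of the semilinear stochastic heat equation:\\ a short proof of Wasserstein asymptotic independence from the data}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider the stochastic heat equation on $\R$ with additive space-time white noise, globally Lipschitz drift and zero initial condition, observed at one spatial point at the times $i/N$, $1\le i\le N$. C\^impean, Nachit and Tudor stated a Wasserstein bound according to which the renormalized quartic variation is asymptotically Gaussian and independent of a sufficiently small part of these observations. We give a short proof of their theorem, with the value of the limiting variance corrected. It rests on finite-dimensional Gaussian integration by parts and the Poincar\'e inequality. The bound obtained is $CN^{-1/4}(1+\log N)$, and it holds for every set of observations, including the whole sample.
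\end{abstract}

\noindent{\bf 2010 AMS Classification Numbers:} 60F05, 60G15, 60H15.

\smallskip
\noindent{\bf Key Words and Phrases:} stochastic heat equation; quartic variation; asymptotic independence; Poincar\'e inequality.

\section{Introduction}

Gaussian integration by parts measures how far a random variable is from being normal. This is the basis of the Stein--Malliavin method \cite{NP}. Pimentel \cite{Pi} and Tudor \cite{T} showed that it also measures how far a random variable $F$ is from being normal \emph{and independent of a given vector} $\Y$. The quantity they estimate is $d_W(\PP_{(F,\Y)},\PP_Z\otimes\PP_{\Y})$, where $Z$ is Gaussian and $d_W$ is the Wasserstein distance associated with the Euclidean norm.

C\^impean, Nachit and Tudor \cite{CNT} applied this method to equation \eqref{spde} below, which has additive white noise, a Lipschitz drift $b$, viscosity $\theta$ and zero initial value. They take for $F$ the renormalized quartic variation of $(u(i/N,x))_{i\le N}$, and for $\Y$ a vector made of $m(N)\ge1$ of these observations. Write $\varphi(N)$ for the resulting distance. Their main result \cite[Theorems 4.3 and 4.5]{CNT} consists of the bounds
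\begin{align}
\varphi(N)&\le C\sqrt{m(N)/N}&&\text{if } b\equiv0,\label{old1}\\
\varphi(N)&\le C_\beta\Big(\sqrt{m(N)/N}+m(N)N^{-\beta}+N^{3/4-\beta}\Big)&&\text{for Lipschitz $b$ and }\beta\in(\tfrac34,1).\label{old2}
\end{align}
Our aim is a short, self-contained proof of both. With $\ell_N=1+\log N$, Theorems \ref{thm-lin} and \ref{thm-semi} give
\begin{align*}
\varphi(N)&\le C\Big(N^{-1/2}+\sqrt{m(N)\ell_N}\,N^{-3/4}\Big)&&\text{if } b\equiv0,\\
\varphi(N)&\le C\ell_N N^{-1/4}&&\text{for Lipschitz } b.
\end{align*}
These imply \eqref{old1} and \eqref{old2}, and they tend to zero with no condition on $m(N)$.

Two points in \cite{CNT} need correction. The first concerns the statement. The variance of $Z$ is given there as $384/(\pi\theta)^2$, on the basis of the bound $O(N^{-2})$ for the covariance of distinct increments \cite[Lemma 3.1]{CNT}. Neighboring increments actually have covariance of order $N^{-1/2}$. The limiting variance is the strictly larger constant \eqref{sigma}, so \eqref{old1} and \eqref{old2} fail with the printed value and must be read with this one. The second point concerns the proof of \eqref{old2}, which uses that $u(i/N,x)$ is within $O(N^{-\beta})$ of the solution of the linear equation. This holds for the increments but not for the values: when $b\equiv1$ the difference equals $i/N$. We make no such comparison.

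The proof uses one explicit first-order operator $\D$ in $N$ Gaussian variables. It satisfies $\E[F\Psi]=\E[\D\Psi]$, where $F$ is the centered quartic variation of the linear solution. By a short interpolation, it suffices to show that $\D F$ is almost constant and that $\D\Y$ is small. In the linear case each of these is one application of the Poincar\'e inequality. A contraction estimate then carries the second over to the semilinear equation. This replaces the chaos expansions, the product formula and the term-by-term estimates of \cite{CNT}. No Stein--Malliavin bound is quoted, and the Central Limit Theorem needs no separate proof.

The ingredients have well-known sources. Lemma \ref{lem-stein} is a Euclidean-norm form of \cite[Theorem 1]{T} and \cite[Proposition 1]{TZ}, and its proof follows the interpolation that solves the Stein equation in \cite{T}. Another interpolation, for vectors of multiple integrals, appears in \cite{BTZ}. Derivatives of a nonlinear solution are used to prove asymptotic independence from spatial averages in \cite{TZ}. The idea of controlling the Stein error by the Poincar\'e inequality is Chatterjee's \cite{Ch}; see \cite{NPR,NNP} for its use on functionals of stationary Gaussian processes. The limit of the quartic variation was found in \cite{PT,Sw}. For the linear equation, Central Limit Theorems that account for the correlation of the increments are in \cite{BT,CH}, and the covariance formula in \eqref{r} is contained in \cite[Proposition 2]{BT}.

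Section 2 fixes the model and the notation. Section 3 contains the moment estimates for the quartic variation, and Section 4 the two theorems. Section 5 draws a consequence for the viscosity estimator. The Appendix states the three classical Gaussian facts that we use.

\section{Preliminaries}

We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|_p$ for the norm of $L^p(\Omega)$. Constants $C$ depend only on $\theta$, $b$ and, where it appears, $p$.

\subsection{The semilinear stochastic heat equation}

Let $\theta>0$, let $b:\R\to\R$ be Lipschitz with constant $L>0$, and let $\dot W$ be a space-time white noise. The equation is
\begin{equation}\label{spde}
\partial_tu=\tfrac{\theta}{2}\,\partial_y^2u+b(u)+\dot W\quad\text{on }(0,1]\times\R,\qquad u(0,\cdot)=0 .
\end{equation}
With $G(t,y)=(2\pi t)^{-1/2}e^{-y^2/(2t)}$, its mild form is $u=u_0+\G b(u)$, where
\begin{align*}
u_0(t,y)&=\int_0^t\!\!\int_\R G(\theta(t-s),y-z)\,W(ds,dz),\\
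\G f(t,y)&=\int_0^t\!\!\int_\R G(\theta(t-s),y-z)f(s,z)\,dz\,ds .
\end{align*}
We take the continuous version of the Gaussian field $u_0$. By the standard existence theorem \cite[Theorem 4.2.1]{DS}, there is a unique jointly measurable mild solution such that
\begin{equation}\label{mom}
\sup_{t\le1,\,y\in\R}\|u(t,y)\|_p\le C\qquad\text{for every }p\ge1 .
\end{equation}

\subsection{The quartic variation and the data}

Fix $x\in\R$. Put $t_i=i/N$ and $\Delta_if=f(t_i,x)-f(t_{i-1},x)$. Let $J_N\subset\{1,\dots,N\}$ have cardinality $m(N)\ge1$. The quartic variation, its renormalization and the observation vector are
\[
V_N(u)=\sum_{i=1}^N(\Delta_iu)^4,\qquad
U_N(u)=\sqrt N\Big(V_N(u)-\frac6{\pi\theta}\Big),\qquad
\Y_N(u)=(u(t_i,x))_{i\in J_N}.
\]
Let $\rho(k)=\frac12\big(|k+1|^{1/2}+|k-1|^{1/2}-2|k|^{1/2}\big)$. Then $\rho(0)=1$, and Taylor's formula gives $|\rho(k)|\le C(1+|k|)^{-3/2}$. Throughout, $Z\sim N(0,\sigma_\theta^2)$ is independent of $W$, with
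\begin{equation}\label{sigma}
\sigma_\theta^2=a^2\sum_{k\in\mathbb Z}\gamma(k),\qquad a=\frac2{\pi\theta},\qquad \gamma(k)=72\rho(k)^2+24\rho(k)^4 .
\end{equation}
The value $384/(\pi\theta)^2$ of \cite{CNT} is the contribution of $k=0$ alone.

For integrable random vectors $A,B$, the distance $d_W(\PP_A,\PP_B)$ is the supremum of $|\E h(A)-\E h(B)|$ over all $1$-Lipschitz functions $h$. In particular, it is at most $\E|A-B|$.

\section{Asymptotic behavior of the quartic variation}

We first compute the limiting variance in the linear case, and then bound the effect of the drift.

\subsection{The linear equation}

For $1\le i,j\le N$ set
\[
\xi_i=(N/a)^{1/4}\Delta_iu_0,\qquad r_{ij}=\E[\xi_i\xi_j],\qquad c_i(t,y)=\E[\xi_i\,u_0(t,y)] .
\]

\begin{lemma}\label{lem-cov}
For all $i,j\le N$, $t\in[0,1]$ and $y\in\R$,
\begin{gather}
r_{ij}=\rho(i-j)+\rho(i+j-1),\qquad \sum_{k=1}^N|r_{ik}|\le C,\label{r}\\
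\sum_{k=1}^Nc_k(t,y)^2\le C\ell_NN^{-1/2}.\label{c}
\end{gather}
\end{lemma}

\begin{proof}
The Wiener isometry and the semigroup property of $G$ give
\[
K(s):=\E[u_0(s,x)u_0(t,y)]=\frac12\int_{|t-s|}^{t+s}G(\theta v,x-y)\,dv .
\]
For $y=x$ this equals $(2\pi\theta)^{-1/2}(\sqrt{t+s}-\sqrt{|t-s|})$. Taking increments in $s$ and $t$ yields the formula for $r_{ij}$, and the row sums are bounded because $\rho$ is summable. For any $y$, the function $K$ is absolutely continuous with $|K'(s)|\le C|t-s|^{-1/2}$. Hence
\[
|c_k(t,y)|\le CN^{1/4}\int_{t_{k-1}}^{t_k}\frac{ds}{\sqrt{|t-s|}}\le\frac{CN^{-1/4}}{\sqrt{1+|k-Nt|}} .
\]
Squaring and summing gives \eqref{c}.
\end{proof}

We have $U_N(u_0)=aN^{-1/2}\sum_i(\xi_i^4-3)$. Its centered version is
\[
F=\frac a{\sqrt N}\sum_{i=1}^N(\xi_i^4-3r_{ii}^2).
\]

\begin{prop}\label{prop-var}
For all $N\ge1$, we have $|U_N(u_0)-F|\le CN^{-1/2}$ and $|\E F^2-\sigma_\theta^2|\le CN^{-1/2}$.
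\end{prop}

\begin{proof}
The first bound holds because $r_{ii}-1=\rho(2i-1)$ is summable. By \eqref{wick} and \eqref{r},
\[
\big|\Cov(\xi_i^4,\xi_j^4)-\gamma(i-j)\big|\le C|\rho(i+j-1)|+C|r_{ij}|\big(|\rho(2i-1)|+|\rho(2j-1)|\big).
\]
Summed over $i,j\le N$, the right-hand side is at most $C\sum_{k=1}^{2N}k|\rho(k)|+C\le C\sqrt N$. Moreover, $\sum_{i,j\le N}\gamma(i-j)$ differs from $N\sum_{k\in\mathbb Z}\gamma(k)$ by at most $\sum_{k\in\mathbb Z}|k|\gamma(k)<\infty$. Multiplying by $a^2/N$ gives the second bound.
\end{proof}

\subsection{The semilinear equation}

As in \cite{CNT}, we use that the drift term has small increments.

\begin{prop}\label{prop-drift}
For all $p\ge1$ and $i\le N$, we have $\|\Delta_i(u-u_0)\|_p\le C\ell_N/N$. Moreover,
\[
\E|U_N(u)-F|\le C\ell_NN^{-1/4}.
\]
\end{prop}

\begin{proof}
Since $\partial_v[G(\theta v,z)]=\frac1{2v}\big(\frac{z^2}{\theta v}-1\big)G(\theta v,z)$ has norm at most $1/v$ in $L^1(dz)$,
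\[
\int_\R|G(\theta(v+1/N),z)-G(\theta v,z)|\,dz\le\log\Big(1+\frac1{Nv}\Big).
\]
Split the time integral in $\Delta_i\G b(u)$ at $t_{i-1}$. Minkowski's inequality and \eqref{mom} give
\[
\|\Delta_i(u-u_0)\|_p\le\frac CN+C\int_0^1\log\Big(1+\frac1{Nv}\Big)dv\le\frac{C\ell_N}N .
\]
In particular, both $\Delta_iu_0$ and $\Delta_iu$ are $O(N^{-1/4})$ in $L^p$. From
\begin{equation}\label{elem}
|\alpha^4-\beta^4|\le4|\alpha-\beta|\,(|\alpha|^3+|\beta|^3)
\end{equation}
and H\"older's inequality, $\E|U_N(u)-U_N(u_0)|\le CN^{3/2}\cdot\ell_NN^{-1}\cdot N^{-3/4}$. We conclude by Proposition \ref{prop-var}.
\end{proof}

\section{Asymptotic independence for the quartic variation}

\subsection{The linear equation}

The matrix $R=(r_{ij})$ is invertible, since $\xi_i$ involves the noise on $(t_{i-1},t_i]$ while $\xi_1,\dots,\xi_{i-1}$ do not. Define bounded deterministic functions $e_j=\sum_k(R^{-1})_{jk}c_k$ and write
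\begin{equation}\label{reg}
u_0=w+\sum_{j=1}^N\xi_je_j .
\end{equation}
The field $w$ and the vector $\xi$ are jointly Gaussian and uncorrelated, hence independent. Let $\partial_j$ be the derivative in $\xi_j$ with $w$ frozen. Call a square integrable variable $\Psi=\psi(\xi,w)$ \emph{regular} if $\psi$ is $C^1$ in $\xi$ and each $|\partial_j\psi|$ is bounded by a deterministic polynomial in $|\xi|$. For such $\Psi$ put
\[
\D\Psi=\frac a{\sqrt N}\sum_{i,j=1}^Nr_{ij}\,q_i\,\partial_j\Psi,\qquad q_i=\xi_i^3+3r_{ii}\xi_i .
\]
The polynomial $q_i$ is chosen so that $\xi_iq_i-r_{ii}\partial_iq_i=\xi_i^4-3r_{ii}^2$. Apply \eqref{ibp} to $q_i\Psi$, conditionally on $w$, and sum over $i$. This gives
\begin{equation}\label{dual}
\E[F\Psi]=\E[\D\Psi].
\end{equation}
(Thus $\D$ is an explicit form of the Malliavin pairing with $F$ used in \cite{T,CNT}.)

\begin{lemma}\label{lem-stein}
If $\Y=(Y_1,\dots,Y_m)$ has regular components, then
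\[
d_W\big(\PP_{(F,\Y)},\PP_Z\otimes\PP_\Y\big)\le\frac{\sqrt{\pi/2}}{\sigma_\theta}\Big(\|\D F-\sigma_\theta^2\|_2^2+\sum_{k=1}^m\|\D Y_k\|_2^2\Big)^{1/2}.
\]
\end{lemma}

\begin{proof}
By mollification, it suffices to consider smooth $h:\R^{1+m}\to\R$ with $|\nabla h|\le1$ and bounded second derivatives. Let $h_0$ be the derivative of $h$ in its first variable. For $\alpha\in[0,\pi/2]$ set
\[
A_\alpha=(F\cos\alpha+Z\sin\alpha,\ \Y),\qquad B_\alpha=\big((\D F-\sigma_\theta^2)\cos\alpha,\ \D Y_1,\dots,\D Y_m\big).
\]
Then
\begin{align*}
\frac d{d\alpha}\E h(A_\alpha)&=\E\big[(Z\cos\alpha-F\sin\alpha)\,h_0(A_\alpha)\big]\\
&=-\sin\alpha\;\E\big[\nabla h_0(A_\alpha)\cdot B_\alpha\big]
=-\sigma_\theta^{-2}\,\E\big[Z\,\nabla h(A_\alpha)\cdot B_\alpha\big].
\end{align*}
The second equality uses \eqref{ibp} for $Z$ and \eqref{dual} for $F$. The third is \eqref{ibp} for $Z$ again, since $B_\alpha$ does not depend on $Z$. The derivative is therefore at most $\sigma_\theta^{-2}\,\E|Z|\,\E|B_0|$ in absolute value. Integrate over $\alpha$, and use $\E|Z|=\sigma_\theta\sqrt{2/\pi}$ and the Cauchy--Schwarz inequality.
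\end{proof}

\begin{theorem}\label{thm-lin}
Let $Z\sim N(0,\sigma_\theta^2)$, with $\sigma_\theta^2$ as in \eqref{sigma}. For every $N\ge1$ and every nonempty $J_N\subset\{1,\dots,N\}$,
\[
d_W\big(\PP_{(U_N(u_0),\Y_N(u_0))},\PP_Z\otimes\PP_{\Y_N(u_0)}\big)\le C\bigg(\frac1{\sqrt N}+\frac{\sqrt{m(N)\ell_N}}{N^{3/4}}\bigg).
\]
In particular, \eqref{old1} holds with this variance.
\end{theorem}

\begin{proof}
By \eqref{r}, the Poincar\'e inequality \eqref{poin} holds for $\xi$ with a constant independent of $N$. We apply it to the two polynomials
\[
\D F=\frac{4a^2}N\sum_{i,j}r_{ij}\,q_i\,\xi_j^3,\qquad \D u_0(t,y)=\frac a{\sqrt N}\sum_ic_i(t,y)\,q_i .
\]
In the first one, only the terms with $i=k$ or $j=k$ depend on $\xi_k$. All moments of the $\xi_i$ are bounded uniformly in $i$ and $N$, so $\|\partial_k\D F\|_2\le CN^{-1}\sum_j|r_{kj}|\le C/N$. Hence $\Var(\D F)\le C/N$. Since $\E[\D F]=\E F^2$ by \eqref{dual}, Proposition \ref{prop-var} gives
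\begin{equation}\label{DF}
\|\D F-\sigma_\theta^2\|_2^2\le C/N .
\end{equation}
The second polynomial is odd, hence centered. By \eqref{poin} and \eqref{c},
\begin{equation}\label{Du}
\|\D u_0(t,y)\|_2^2\le\frac CN\sum_ic_i(t,y)^2\le C\ell_NN^{-3/2},\qquad t\in[0,1],\ y\in\R .
\end{equation}
Insert \eqref{DF} and \eqref{Du} into Lemma \ref{lem-stein}. Replacing $F$ by $U_N(u_0)$ costs at most $CN^{-1/2}$, by Proposition \ref{prop-var}.
\end{proof}

\subsection{The semilinear equation}

The bound \eqref{Du} is uniform in $(t,y)$, and this lets it pass through the Picard iteration.

\begin{theorem}\label{thm-semi}
Let $u$ be the mild solution of \eqref{spde} with $b$ globally Lipschitz, and let $Z\sim N(0,\sigma_\theta^2)$, with $\sigma_\theta^2$ as in \eqref{sigma}. For every $N\ge1$ and every nonempty $J_N\subset\{1,\dots,N\}$,
\[
d_W\big(\PP_{(U_N(u),\Y_N(u))},\PP_Z\otimes\PP_{\Y_N(u)}\big)\le C\ell_NN^{-1/4}.
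\]
In particular, \eqref{old2} holds with this variance for every $\beta\in(3/4,1)$.
\end{theorem}

\begin{proof}
For a random field $f$, put $\|f\|_*=\sup_{t\le1,\,y\in\R}e^{-2Lt}\|f(t,y)\|_2$. As $G(t,\cdot)$ has integral one, Minkowski's inequality gives $\|\G f\|_*\le\|f\|_*/(2L)$.

Let $b_n$ be a mollification, at scale $1/n$, of $z\mapsto b(\max(-n,\min(z,n)))$. It is bounded and smooth, with $|b_n'|\le L$ and $|b_n(z)-b(z)|\le L(1+z^2)/n$. Define
\[
u_n=u_0+\G b_n(u_{n-1}),\qquad n\ge1 .
\]
By \eqref{mom}, $\|u_n-u\|_*\le\frac12\|u_{n-1}-u\|_*+C/n$. Hence $\|u_n-u\|_*\to0$.

Substitute \eqref{reg} into the recursion and differentiate under the integral sign. By induction, $u_n$ is $C^1$ in $\xi$, and $\partial_ju_n=e_j+\G[b_n'(u_{n-1})\partial_ju_{n-1}]$ is bounded by a deterministic constant. So $u_n(t,y)$ is regular. The coefficients of $\D$ do not depend on $(t,y)$, and therefore
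\[
\D u_n=\D u_0+\G\big[b_n'(u_{n-1})\,\D u_{n-1}\big],\qquad \|\D u_n\|_*\le\|\D u_0\|_*+\tfrac12\|\D u_{n-1}\|_* .
\]
It follows that $\|\D u_n\|_*\le2\|\D u_0\|_*$. Thus \eqref{Du} holds for $u_n$ with a constant independent of $n$. By Lemma \ref{lem-stein}, \eqref{DF} and $m(N)\le N$,
\[
d_W\big(\PP_{(F,\Y_N(u_n))},\PP_Z\otimes\PP_{\Y_N(u_n)}\big)\le C\ell_N^{1/2}N^{-1/4}.
\]
Let $n\to\infty$ with $N$ fixed. Since $\E|\Y_N(u_n)-\Y_N(u)|\to0$, the same bound holds for $\Y_N(u)$. Finally, replacing $F$ by $U_N(u)$ costs at most $C\ell_NN^{-1/4}$, by Proposition \ref{prop-drift}.
\end{proof}

The proof of the main result is complete. We add two comments.

\begin{remark}
Take $m(N)=1$ and test functions of the first variable only. The two theorems give $d_W(\PP_{U_N(u_0)},\PP_Z)\le CN^{-1/2}$ and $d_W(\PP_{U_N(u)},\PP_Z)\le C\ell_NN^{-1/4}$. In particular $V_N(u)\to6/(\pi\theta)$ in $L^1$. This recovers \cite[Theorem 3.3 and Proposition 3.4]{CNT}, with the variance \eqref{sigma}.
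\end{remark}

\begin{remark}
If $m(N)=N$, then $U=U_N(u)$ is a function $g(\Y)$ of $\Y=\Y_N(u)$. This is compatible with Theorem \ref{thm-semi}, because $d_W$ only involves test functions of slope at most one. In this case the exponent $1/4$ is optimal.

To see it, couple $(U,\Y)$ in any way with a pair $(Z',\Y')$ of law $\PP_Z\otimes\PP_\Y$, and let $\delta$ be the expected distance between the two. Let $S=(\sum_i(\Delta_iu)^6)^{1/2}$, and let $S'$ be the same function of $\Y'$. By \eqref{elem}, $|g(\Y)-g(\Y')|\le M|\Y-\Y'|$ with $M=8\sqrt N(S+S')$, and $\E M\le CN^{1/4}$ by Proposition \ref{prop-drift}. The independence of $Z'$ and $\Y'$ and the Cauchy--Schwarz inequality give
\[
0<\inf_{z\in\R}\E|Z-z|^{1/2}\le\E|Z'-g(\Y')|^{1/2}\le\big((1+\E M)\,\delta\big)^{1/2}.
\]
By Kantorovich--Rubinstein duality, $\varphi(N)$ is the infimum of $\delta$ over all couplings. Hence $\varphi(N)\ge N^{-1/4}/C$.
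\end{remark}

\section{The viscosity estimator: CLT and asymptotic independence}

Let $\widehat\theta_N=6/(\pi V_N(u))$, with the value $+\infty$ if $V_N(u)=0$. Put $\overline\theta_N=\sqrt N(\widehat\theta_N-\theta)$ and $Z_1=\pi\theta^2Z/6$. The smoothing argument of \cite[Section 5]{CNT} transfers Theorem \ref{thm-semi} to this estimator.

\begin{corollary}
Under the assumptions of Theorem \ref{thm-semi}, for each $t\in\R$ there is a constant $C_t=C(t,\theta,b)$ such that, for all $N$, all $J_N$ and all $1$-Lipschitz $f:\R^{m(N)}\to[-1,1]$,
\[
\Big|\E\big[1_{\{\overline\theta_N\le t\}}f(\Y_N(u))\big]-\PP(Z_1\le t)\,\E f(\Y_N(u))\Big|\le C_t\,\ell_N^{1/2}N^{-1/8}.
\]
\end{corollary}

\begin{proof}
By enlarging $C_t$ and splitting $f$ into its positive and negative parts, we may assume $\sqrt N\ge2|t|/\theta$ and $f\ge0$. Then
\[
\{\overline\theta_N\le t\}=\{U_N(u)\ge-\tau_N\},\qquad \tau_N=\frac{6t}{\pi\theta(\theta+t/\sqrt N)},
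\]
and $|\PP(Z\ge-\tau_N)-\PP(Z_1\le t)|\le C_tN^{-1/2}$. Bound $1_{[-\tau_N,\infty)}$ from above and below by $\varepsilon^{-1}$-Lipschitz functions $\chi_\pm:\R\to[0,1]$ that agree with it outside $[-\tau_N-\varepsilon,-\tau_N+\varepsilon]$. The functions $\chi_\pm(z)f(\mathbf y)$ are $(1+\varepsilon^{-1})$-Lipschitz, and $Z$ has a bounded density. By Theorem \ref{thm-semi}, the total error is at most
\[
C(1+\varepsilon^{-1})\ell_NN^{-1/4}+C\varepsilon+C_tN^{-1/2}.
\]
Choose $\varepsilon=\ell_N^{1/2}N^{-1/8}$.
\end{proof}

With the corrected variance, this contains \cite[Corollary 5.6]{CNT}. The choice $f=1$ shows that $\overline\theta_N\to Z_1$ in law. Two further statements of \cite{CNT} about the estimator, the pointwise rate $N^{-1/4}$ in Theorem 5.1(ii) and the Kolmogorov bounds in Corollary 5.8, are not treated here.

\section{Appendix: Gaussian tools}

Let $\xi$ be a centered Gaussian vector in $\R^N$ with covariance matrix $(r_{ij})$, and let $f\in C^1(\R^N)$ have a gradient of polynomial growth. The following facts are classical; see for instance \cite{NP}. The integration by parts formula is
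\begin{equation}\label{ibp}
\E[\xi_if(\xi)]=\sum_jr_{ij}\,\E[\partial_jf(\xi)].
\end{equation}
The Gaussian Poincar\'e inequality holds with the largest eigenvalue of $(r_{ij})$ as its constant. This eigenvalue is at most the largest absolute row sum, so
\begin{equation}\label{poin}
\Var f(\xi)\le\Big(\max_i\sum_j|r_{ij}|\Big)\sum_k\|\partial_kf(\xi)\|_2^2 .
\end{equation}
Finally, Wick's formula gives
\begin{equation}\label{wick}
\Cov(\xi_i^4,\xi_j^4)=72\,r_{ii}r_{jj}r_{ij}^2+24\,r_{ij}^4 .
\end{equation}

\end{document}
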